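# Concentration of Mini-batch Partial Optimal Transport via a Single Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch partial optimal transport (m-POT) averages partial transport costs over random mini-batches. Nguyen et al. (2022) state a concentration bound for this average when the data have sub-exponential tails. Their argument conditions on all mini-batch costs being bounded and then applies two forms of Hoeffding's inequality. We give a self-contained proof that needs no reduction to the bounded case: we estimate one moment of the error, of order $2\log(4/\delta)$, and apply Markov's inequality once. This removes a factor $\log n$ from the bound and halves one of its two terms. The printed statement omits a term, and we show that it is false without it. We prove the corrected statement for all values of the parameters, and the printed one when the omitted term is small enough or when the tail estimate used in the original proof is assumed.

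## 1. Introduction

Optimal transport between two samples of size $n$ involves an $n\times n$ cost matrix, which is too large to store in many applications. A common remedy is to solve $k$ small problems between mini-batches of size $m$ and average their values (Fatras et al., 2020). Nguyen et al. (2022) proposed to move only a fraction $s$ of the mass in each small problem. Their main theorem says that the resulting estimator lies within order $\lfloor n/m\rfloor^{-1/2}+k^{-1/2}$ of its mean, up to logarithmic factors.

For bounded data, such a bound follows from the inequalities of Hoeffding (1963). The difficulty is that the data may be unbounded. Earlier proofs for mini-batch transport handle this by discarding large values, which changes the law of the sample and the mean of the estimator. We avoid that step.

**Contributions.**

1. We prove the concentration bound by applying one elementary moment inequality twice. The proof uses no tail estimate, union bound, truncation or exceptional event, and it quotes no concentration inequality.

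2. The proof works for any nonnegative cost with one sufficiently high finite moment. In the sub-exponential case, its scale factor does not depend on $n$.

3. We give a two-point counterexample to the printed statement and identify the missing term.

**Organization.** Section 2 recalls the setting and earlier work. Section 3 states the theorem, and Section 4 concludes. The complete proof is in Appendix A. Appendix B treats two variants of the hypotheses.

**Notation:** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Throughout, $1\le m\le n$, $k\ge1$, $0<s\le1$, $0<\delta<1$, and
$$
q:=\lfloor n/m\rfloor,\qquad p:=2\log(4/\delta).
$$
Thus $p>2$ and $4e^{-p/2}=\delta$.

## 2. Background

We first define the estimator, and then review the original bound and the related literature.

### 2.1. Mini-batch Partial Optimal Transport

Let $X,X_1,\dots,X_n\sim\mu$ and $Y,Y_1,\dots,Y_n\sim\nu$ be independent. We call $(X_i,Y_i)_{i\in[n]}$ the *data*. Let $d\ge0$ be a measurable ground cost. For $m$-element sets $I,J\subseteq[n]$, the partial transport cost between the corresponding mini-batches is
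$$
h(I,J):=\min_\pi\sum_{i\in I,\,j\in J}\pi_{ij}\,d(X_i,Y_j).
$$
The minimum is over nonnegative matrices of total mass $s$ whose row and column sums are at most $1/m$.

**Definition 1** (m-POT). Let $(I_1,J_1),\dots,(I_k,J_k)$ be independent uniform pairs of $m$-element subsets of $[n]$, independent of the data. The m-POT value and its population version are
$$
\hat\theta:=\text{m-POT}_k^s(\mu_n,\nu_n)=\frac1k\sum_{t=1}^k h(I_t,J_t),
\qquad
\theta:=\text{m-POT}^s(\mu,\nu)=\mathbb E\,h([m],[m]).
$$

This is the sampling scheme treated in the proof of Nguyen et al. (2022). Their definition also allows sampling with replacement, and Appendix B.2 covers mini-batches with repeated points.

**Definition 2** (Sub-exponential variable). For $v\ge0$ and $\gamma>0$, a random variable $Z$ is $SE(v^2,\gamma)$ if $\mathbb E e^{\lambda(Z-\mathbb EZ)}\le e^{v^2\lambda^2/2}$ for all $|\lambda|<1/\gamma$.

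By Fatou's lemma, the inequality then also holds at $\lambda=1/\gamma$.

### 2.2. The Original Concentration Bound

When $d$ is a metric, put
$$
A:=d(X,\mathbb EX),\qquad B:=d(Y,\mathbb EY),\qquad \Delta:=d(\mathbb EX,\mathbb EY),\qquad \rho:=\mathbb EA+\mathbb EB.
$$
Theorem 1 of Nguyen et al. (2022) asserts that if $A$ and $B$ are $SE(v^2,\gamma)$, then
$$
\mathbb P\left(|\hat\theta-\theta|\ge D_n\sqrt{\frac{8\log(4/\delta)}{\lfloor n/m\rfloor}}+D_n\sqrt{\frac{2\log(4/\delta)}{k}}\right)\le\delta, \tag{1}
$$
where
$$
D_n:=s(\Delta+2\tau_n),\qquad \tau_n:=\max\{\gamma\log(16n/\delta),\ v^2/\gamma\}.
$$

**The missing term:** Definition 2 controls only the fluctuations of $A$ and $B$ about their means. These means do not appear in $D_n$, so (1) can fail.

**Example 1.** Let $\mu=\nu$ be uniform on $\{-R,R\}\subset\mathbb R$, and let $m=k=1$. Then $A=B=R$ is constant, hence $SE(1,1)$, and $\Delta=0$. So $D_n$ does not depend on $R$. However, $\hat\theta$ equals $0$ or $2sR$ with equal probability, so $|\hat\theta-\theta|=sR=s\rho/2$ always. For any fixed $n$, $s$ and $\delta$, the probability in (1) equals one once $R$ is large.

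The natural correction is to replace $D_n$ by $D_n+s\rho$.

**Discussion on the original proof:** That proof starts from the estimate
$$
\mathbb P(A\ge t),\ \mathbb P(B\ge t)\ \le\ 2e^{-t/(2\gamma)}\qquad\text{for } t>v^2/\gamma, \tag{2}
$$
which is where the means are dropped. A union bound over the $2n$ points shows that all mini-batch costs are bounded with high probability. Hoeffding's inequalities for U-statistics and for independent sums are then applied conditionally on that event. Under this conditioning the data need not be independent, and the mean need not be $\theta$. A complete proof along these lines therefore needs further steps.

**Related methods:** The estimator $\hat\theta$ is an incomplete U-statistic. Fatras et al. (2020) proved the analogue of (1) for mini-batch transport with bounded support. Fatras et al. (2021) extended it to sub-Gaussian data by truncation. The survey of Pitcan treats complete U-statistics with sub-exponential kernels (Theorems 4.4 and 5.2), but its bound for incomplete ones (Proposition 5.6) assumes a bounded kernel. So do the variance-sensitive bounds of Maurer (2022). Dürre and Paindaveine (2021) obtain $L^1$ rates for unbounded kernels, again by truncation.

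The closest earlier technique is the classical moment bound for complete U-statistics (Serfling, 1980, Section 5.2.2). Giraudo (2024) gives moment inequalities for Banach-valued U-statistics, including incomplete ones.

## 3. Concentration via a Single Moment

We now state the result and compare it with (1).

**Theorem 1.** *Let $d\ge0$ be any cost, and let $D>0$ satisfy $s\|d(X,Y)\|_p\le D<\infty$. Then*
$$
\mathbb P\left(|\hat\theta-\theta|\ge D\sqrt{\frac{2\log(4/\delta)}{\lfloor n/m\rfloor}}+D\sqrt{\frac{2\log(4/\delta)}{k}}\right)\le\delta. \tag{3}
$$
*If $d$ is a metric and $A,B$ are $SE(v^2,\gamma)$, then one may take*
$$
D=D_*:=s\max\Big\{\Delta+\rho+\frac{v^2}{\gamma},\ \ 2\gamma\log\frac4\delta\Big\}.
$$

Appendix A contains the proof.

**Comparison with the original bound:** Since $D_*\le D_n+s\rho$, the corrected form of (1) holds for all values of the parameters. If $\rho\le\tau_n$, then $D_*\le D_n$, so (1) holds exactly as printed. For fixed $\mu$, $\nu$, $v$ and $\gamma$, this covers all sufficiently large $n$. In both cases (3) is sharper, because $D_*$ contains no $\log n$ and the constant $8$ has become $2$.

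One could instead repair the statement by taking (2) as its hypothesis. Appendix B.1 proves (1) as printed under that reading.

**Why a moment suffices:** Given the data, the $k$ mini-batch costs are independent. Hoeffding's inequality bounds their average in terms of their range, which is random and must be controlled separately. A moment inequality bounds it in terms of the conditional $p$-th moment of one cost. This bound is linear in that moment, so taking expectations removes the conditioning at no loss.

**Origin of the ingredients:** We keep three ideas from earlier proofs: the split of the error at the complete U-statistic (Fatras et al., 2020), the uniform feasible plan (Nguyen et al., 2022), and the disjoint blocks of Hoeffding (1963). Lemma 1 below is a form of the Marcinkiewicz–Zygmund inequality, proved by the usual symmetrization; see Ren and Liang (2001) and Ferger (2014) for its constants. Using a moment of order $\log(1/\delta)$ to bound a tail is also standard. Our contribution is to observe that these tools replace the whole reduction to bounded costs, with constants good enough for (1).

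## 4. Discussion

The concentration of the m-POT value follows from one moment of the ground cost. The only property of transport used in proving Theorem 1 is that a mini-batch cost lies between zero and $s$ times the average entry of its cost matrix. The first part of the theorem therefore also applies to squared distances, and to heavy-tailed data with a finite $p$-th moment of the cost. We have not tried to optimize the dependence on $m$, which would require finer properties of the transport problem.

---

# Supplement to "Concentration of Mini-batch Partial Optimal Transport via a Single Moment"

Appendix A proves Theorem 1 and does not rely on Appendix B.

## A. Concentration of the m-POT Value

From $y\le e^{y-1}$ we get
$$
y_+^p\le e^{p(y-1)}\qquad\text{for all } y\in\mathbb R. \tag{4}
$$

**Lemma 1.** *If $Z,Z_1,\dots,Z_r$ are i.i.d. and nonnegative with $\mathbb EZ^p<\infty$, then*
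$$
\mathbb E\Big|\frac1r\sum_{i=1}^r Z_i-\mathbb EZ\Big|^p\le\delta\,(p/r)^{p/2}\,\mathbb EZ^p.
$$

*Proof.* Let $\varepsilon_1,\dots,\varepsilon_r$ be uniform signs, independent of each other and of everything else. For a unit vector $w\in\mathbb R^r$, put $\xi=p^{-1/2}\sum_i\varepsilon_iw_i$. By symmetry, (4) and $\cosh x\le e^{x^2/2}$,
$$
\mathbb E|\xi|^p=2\,\mathbb E\xi_+^p\le2e^{-p}\prod_i\cosh(\sqrt p\,w_i)\le2e^{-p/2}=\delta/2. \tag{5}
$$
Let $W_i=Z_i-Z_i'$, where $(Z_i')$ is an independent copy of $(Z_i)$. Then
$$
\mathbb E\Big|\sum_i(Z_i-\mathbb EZ)\Big|^p
\le\mathbb E\Big|\sum_i\varepsilon_iW_i\Big|^p
\le\frac\delta2\,\mathbb E\Big(p\sum_iW_i^2\Big)^{p/2}
\le\frac\delta2\,(pr)^{p/2}\,\mathbb E|W_1|^p.
$$
The first step uses Jensen's inequality and the symmetry of the independent $W_i$. The second is (5), applied given $(W_i)$. The third is convexity of $x\mapsto x^{p/2}$. By nonnegativity, $|W_1|^p\le Z_1^p+(Z_1')^p$. Dividing by $r^p$ finishes the proof. ∎

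*Proof of Theorem 1.* Let $H=h(I_1,J_1)$ and $U=\mathbb E[H\mid\text{data}]$. The plan with all entries equal to $s/m^2$ is feasible, so
$$
0\le h(I,J)\le\frac{s}{m^2}\sum_{i\in I,\,j\in J}d(X_i,Y_j). \tag{6}
$$
Minkowski's inequality gives $\|H\|_p\le s\|d(X,Y)\|_p\le D$.

**Bound for $\hat\theta-U$:** Given the data, the costs $h(I_t,J_t)$ are i.i.d. with mean $U$. Apply Lemma 1 conditionally and take expectations:
$$
\mathbb E|\hat\theta-U|^p\le\delta\,(p/k)^{p/2}D^p.
$$

**Bound for $U-\theta$:** Fix disjoint $m$-element sets $S_1,\dots,S_q\subseteq[n]$. Let $\sigma,\sigma'$ be independent uniform permutations of $[n]$, independent of the data, and put $Z_b=h(\sigma S_b,\sigma'S_b)$.

Given the data, each $Z_b$ has mean $U$. Given the permutations, the $Z_b$ use disjoint data points, so they are independent copies of $H$. Jensen's inequality and Lemma 1 give
$$
\mathbb E|U-\theta|^p\le\mathbb E\Big|\frac1q\sum_{b=1}^qZ_b-\theta\Big|^p\le\delta\,(p/q)^{p/2}D^p.
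$$

Together, the two bounds yield
$$
\|\hat\theta-\theta\|_p\le\delta^{1/p}D\big(\sqrt{p/q}+\sqrt{p/k}\big).
$$
Markov's inequality for $|\hat\theta-\theta|^p$ now gives (3).

**The sub-exponential case:** Put $K=D_*/s$ and $\lambda=p/K$. By the definition of $D_*$, we have $\lambda\le1/\gamma$ and $K\ge\Delta+\rho+\lambda v^2$. The triangle inequality gives $d(X,Y)\le\Delta+A+B$. By (4) and the independence of $A$ and $B$,
$$
\mathbb E\Big(\frac{d(X,Y)}K\Big)^p\le\mathbb E\,e^{\lambda(\Delta+A+B-K)}\le e^{\lambda(\Delta+\rho+\lambda v^2-K)}\le1.
$$
Hence $s\|d(X,Y)\|_p\le D_*$. ∎

## B. Variants of the Hypotheses

This appendix covers two other ways of reading the original statement.

### B.1. Uncentered Tails

The original proof uses (2) and arrives at a constant with $2\gamma\log(16n/\delta)$ in place of $\gamma\log(16n/\delta)$. The smaller, printed constant is also valid under (2). To obtain it we cap the costs, which leaves the law of the data unchanged. We use Hoeffding's lemma (Hoeffding, 1963): if $0\le Z\le2c$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2c^2/2}$ for all real $\lambda$.

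**Proposition 1.** *If $d$ is a metric and (2) holds, then (1) holds as printed.*

*Proof.* Let $G$ be the estimator formed with $\min\{h,2D_n\}$ in place of $h$, and let $R=\hat\theta-G\ge0$. By (6), convexity, the triangle inequality and (2),
$$
\mathbb ER\le s\,\mathbb E(A-2\tau_n)_++s\,\mathbb E(B-2\tau_n)_+\le8s\gamma e^{-\tau_n/\gamma}\le\frac{\delta D_n}{4n}.
$$
The last step uses $D_n\ge2s\gamma$. Since $\mathbb E|R-\mathbb ER|\le2\,\mathbb ER$, Markov's inequality gives $\mathbb P(|R-\mathbb ER|\ge D_n/n)\le\delta/2$.

Apply Hoeffding's lemma given the data, and then, after Jensen's inequality, to the blocks of Appendix A:
$$
\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{\lambda^2D_n^2/(2k)}\,\mathbb Ee^{\lambda(\mathbb E[G\mid\text{data}]-\mathbb EG)}\le e^{\lambda^2D_n^2(1/k+1/q)/2}.
$$
Chernoff's bound gives $\mathbb P\big(|G-\mathbb EG|\ge D_n\sqrt{p/k+p/q}\big)\le2e^{-p/2}=\delta/2$. Since $1/n+\sqrt{p/k+p/q}\le2\sqrt{p/q}+\sqrt{p/k}$, the two estimates imply (1). ∎

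### B.2. Mini-batches with Repeated Points

Now let each $I_t$ and $J_t$ be an $m$-tuple of independent uniform indices. In $h(I,J)$, each entry of $I$ has its own row and each entry of $J$ has its own column. The target $\theta$ is unchanged, but $\hat\theta$ may be biased. The factor of two saved in (3) absorbs this bias.

**Proposition 2.** *Suppose that $d$ is a metric and $A,B$ are $SE(v^2,\gamma)$. For this sampling scheme, (1) holds with $D':=\max\{D_*,D_n\}$ in place of $D_n$.*

As before, $D'\le D_n+s\rho$, and $D'=D_n$ when $\rho\le\tau_n$.

*Proof.* Let $(I,J)$ be one such pair of tuples, and put $\theta'=\mathbb Eh(I,J)$.

**Concentration about $\theta'$:** Only the blocks in Appendix A need to change. Draw $q$ independent pairs of tuples. In each tuple of the $b$-th pair, relabel the distinct indices injectively into $S_b$, and then apply $\sigma$ or $\sigma'$ as before. Each resulting pair has the law of $(I,J)$, and the $q$ costs are i.i.d. Thus (3) holds with $\theta'$ in place of $\theta$ and with $D=D'$. It remains to show that $|\theta'-\theta|\le D'\sqrt{p/q}$.

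**Bound for the bias:** Complete the set of entries of $I$, uniformly at random, to an $m$-element set $\tilde I$. Independently, complete $J$ to $\tilde J$. Then $(\tilde I,\tilde J)$ is a uniform pair of subsets. Condition on this pair and on the data.

By symmetry, each element of $\tilde I$ has expected multiplicity one in $I$. The number of elements missing from $I$ is at most the number of pairs of equal entries. So each element is missing with probability at most $\binom m2/(nm)\le1/(2q)$. The same statements hold for $\tilde J$.

The partial transport cost is jointly convex in its two weight vectors, because feasible plans can be averaged. Jensen's inequality therefore gives $\theta\le\theta'$.

For the other direction, fix an optimal plan for $(\tilde I,\tilde J)$. Reassign the rows of the missing indices bijectively to the surplus copies of the repeated indices, and do the same for the columns. The new plan is feasible for $(I,J)$, and the expected mass reassigned is at most $s/q$. Hence
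$$
\theta'-\theta\le\frac sq\,\mathbb E\max_{i,j\le m}d(X_i,Y_j).
$$
By Jensen's inequality,
$$
\mathbb E\max_{i\le m}d(X_i,\mathbb EX)\le\gamma\log\big(m\,\mathbb Ee^{A/\gamma}\big)\le\mathbb EA+\frac{v^2}{2\gamma}+\gamma\log m,
$$
and likewise for the $Y_j$. It follows that $\theta'-\theta\le(D_*+D_n)/q\le2D'/q$. Also, $\theta'-\theta\le\theta'\le D'$ by (6). The geometric mean of these two bounds is $D'\sqrt{2/q}\le D'\sqrt{p/q}$, as required. ∎
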